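Claude

*Autonomous unpublished manuscript*

Research Article

# Smooth P-Function Complementarity Problems Need Superpolynomially Many Evaluations at Constant Accuracy

Smoothing Newton methods for nonlinear complementarity problems are usually analyzed for $P_0$-functions with a nonempty bounded solution set. We prove that these hypotheses admit no polynomial complexity bound for any method, deterministic or randomized, that accesses the function only through its values and derivatives. For all large $n$, we construct smooth $P$-functions on $\mathbb R^n$ whose derivatives of each fixed order are polynomially bounded, whose Jacobians have all principal minors equal to one, and whose unique solution lies in $[1,3]^n$. In the worst case over these functions, $n^{\Omega(\log n)}$ evaluations are needed to bring the natural residual below $1/2$. The same bound holds for the number of iterations when each iteration may use $2^{n^{1/3}}$ evaluations in parallel.

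## 1. Introduction

Many equilibrium models lead to the nonlinear complementarity problem $\mathrm{NCP}(F)$. Given $F:\mathbb R^n\to\mathbb R^n$, it asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.\tag{1}$$

Accuracy is commonly measured by the natural residual $\|\min\{x,F(x)\}\|$.

The map $F$ is a $P_0$-function if, whenever $x\ne y$, there is an index $i$ with

$$x_i\ne y_i,\qquad (x_i-y_i)\bigl(F_i(x)-F_i(y)\bigr)\ge0.\tag{2}$$

It is a $P$-function if the inequality can always be made strict. Much of the theory of smoothing Newton methods is set in these classes. Wan, Li, and Huang [1] propose an inexact method based on an arctangent smoothing of the minimum, and they study its convergence when $F$ is a $P_0$-function and the solution set is nonempty and bounded. Related methods appear in [2, 3], and the regularization theory of [4] uses the same hypotheses. These results are asymptotic. They leave open how much work is needed to reach a given tolerance.

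The known polynomial bounds assume more. For monotone Lipschitz maps, extragradient methods reach residual $\varepsilon$ with a number of evaluations polynomial in $1/\varepsilon$, the Lipschitz constant, and the distance to a solution [5]. Burke and Xu [6] bound the iterations of a smoothing method for $P$-matrix linear problems in terms of a condition number. Dai et al. [7] obtain a polynomial smoothing Newton method for symmetric cone programming. On the negative side, solvability of $P_0$-matrix linear problems is NP-complete [8], but this does not cover problems known to have a nonempty bounded solution set. The exponential lower bound for Brouwer fixed points [9] does not impose (2).

In this paper, we show that the polynomial theory of the monotone case does not extend to $P_0$-functions, or even to $P$-functions. For all large $n$, we construct $C^\infty$ maps with the following properties.

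1. At every point, the Jacobian becomes unit triangular after a reordering of the variables. The reordering depends on the point.
2. The partial derivatives of each fixed order $d\ge1$ are $O((n\log n)^d)$.
3. The solution is unique, strictly complementary, and contained in $[1,3]^n$. The Jacobian is the identity near it.

Nevertheless, every algorithm that learns about $F$ only from values and derivatives needs at least $n^{(\log_2n)/500}$ evaluations on one of these maps to reach residual below $1/2$ with probability $1/2$ (Theorem 11 and Corollary 12). We know of no earlier superpolynomial bound for $P_0$-functions with polynomially bounded derivatives at constant or inverse polynomial accuracy.

The closest earlier work concerns unique sink orientations of cubes, the combinatorial abstraction of $P$-matrix linear problems [10]. Schurr and Szabó [11] proved an almost quadratic lower bound for finding the sink, later raised to almost cubic [12]. A superpolynomial bound was recently obtained in [13]. Our overall plan is taken from [13]: start with a random constant direction, and amplify the number of queries logarithmically many times while keeping a supply of certified coordinates.

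That result concerns an oracle defined only at the vertices of a cube, and we know of no way to turn a general orientation into a $P_0$-function with small derivatives. A continuous algorithm may query the transition regions between different parts of a construction, and many of them at once. Both (2) and a large residual must be preserved there. Our main tool is a gluing lemma that does this. Two further ideas are borrowed. Local acyclicity of dependence graphs was studied for Boolean networks by Shih and Dong [14], and hiding later random choices behind offsets in a maximum goes back to Nemirovski [15].

Section 2 turns certain maps on the integer lattice into smooth $P$-functions. Section 3 contains the gluing lemma and the construction. The lower bound is proved in Section 4 and applied to smoothing and regularization methods in Section 5. Section 6 discusses its scope.

We write $N=\{1,\dots,n\}$, $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, and $|S|$ for the size of a set $S$. An *order* is a bijection $\pi:N\to N$. For an integer $r$, its initial segment is $N_r=\{k:\pi(k)\le r\}$. We use $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$.

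## 2. Smoothing a Sign Map

This section reduces the construction to a combinatorial one. A *sign map* is a map $f:\mathbb Z^n\to\{-1,1\}^n$. A *cell* is a set $Q=u+\{0,1\}^n$ with $u\in\mathbb Z^n$, and its elements are its *vertices*.

**Definition 1.** The graph of $f$ on a cell $Q$ has node set $N$. It has an arc $k\to i$ if $f_i$ takes different values at two vertices of $Q$ that differ only in coordinate $k$. The map $f$ is *acyclic* if, on every cell, this graph has no loop and no directed cycle.

**Definition 2.** Let $v\in\{-1,1\}^n$, let $\mathcal C$ be a family of subsets of $N$, and let $\theta\ge0$ be an integer. A set $C\in\mathcal C$ *certifies* a cell $Q$ for $f$ if

$$f_k(u)=v_k\quad\text{and}\quad v_ku_k\le\theta\qquad(k\in C,\ u\in Q).\tag{3}$$

The map $f$ has *type* $(v,\mathcal C,\theta)$ if it is acyclic and $f\equiv v$ on every cell that no member of $\mathcal C$ certifies.

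Both notions are preserved when $\theta$ is increased.

Fix a $C^\infty$ function $\psi\ge0$, supported in $[-3/4,3/4]$, with $\sum_{i\in\mathbb Z}\psi(t-i)=1$ for all $t$. For a sign map $f$ and a positive integer $M$, define

$$G(x)=\sum_{u\in\mathbb Z^n}f(u)\prod_{k\in N}\psi\bigl(M(x_k-2)-u_k\bigr),\qquad F(x)=x-2e-G(x).\tag{4}$$

Let $Q(x)=\lfloor M(x-2e)\rfloor+\{0,1\}^n$. In a neighborhood of $x$, only the vertices of $Q(x)$ contribute to (4). Hence $F(x)$ and all derivatives of $F$ at $x$ are determined by the restriction of $f$ to $Q(x)$.

**Proposition 3.** *Let $f$ have type $(v,\mathcal C,\theta)$, where $\theta\ge1$ and $\emptyset\notin\mathcal C$. Let $M=2\theta$.*

*(i) $F$ is $C^\infty$. Its partial derivatives of order $d\ge1$ are bounded by $c_dM^d$, where $c_d$ depends only on $d$. Moreover, $e\le x-F(x)\le3e$, so $\min\{x,F(x)\}=F(x)$, and $\|F(2e)\|=\sqrt n$.*

*(ii) For every $x$, a simultaneous permutation of rows and columns makes $F'(x)$ unit triangular. The map $F$ is a $P$-function, and $x\mapsto F(x)-x$ is a $P_0$-function.*

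*(iii) The only solution of (1) is $x^*=2e+v$, and $F(x)=x-x^*$ near $x^*$.*

*(iv) If $C$ certifies $Q(x)$, then $|F_k(x)|\ge1/2$ for all $k\in C$.*

*Proof.* (i) The vector $G(x)$ is a convex combination of sign vectors, and $G(2e)=f(0)$. Differentiate (4) and bound $|f_i|$ by $1$. The resulting sum factors over the coordinates. An undifferentiated coordinate contributes $1$, and a coordinate differentiated $s$ times contributes at most $2M^s\max|\psi^{(s)}|$.

(ii) Near $x$, the two weights belonging to coordinate $k$ add up to $1$. Hence $\partial G_i(x)/\partial x_k=0$ unless $k\to i$ is an arc on $Q(x)$. A topological ordering of this graph makes $G'(x)$ strictly triangular.

A differentiable map on $\mathbb R^n$ whose Jacobian has positive principal minors everywhere is a $P$-function [16, 17]. This applies to $\delta x-2e-G(x)$ for every $\delta>0$. Taking $\delta=1$ gives the first claim about (2). Letting $\delta\to0$, along a sequence on which the index in (2) is constant, gives the second.

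(iii) The cell $Q(x^*)$ contains the vertex $Mv$, so no nonempty set certifies it. Thus $G\equiv v$ near $x^*$. By (i), the solutions of (1) are the zeros of $F$, and a $P$-function is injective.

(iv) By (3), $G_k(x)=v_k$ and $Mv_k(x_k-2)\le\theta$. Hence $v_kF_k(x)\le-1/2$. $\square$

## 3. A Family of Hard Instances for NCP(F)

We first describe how to place an old sign map $w$ in front of a new one $g$. The old map controls an initial segment of the coordinates, which extends as far as one of its certificates survives. The new map controls the rest. Away from all certificates, the result is reset to a constant, so that it can serve as an old map in its turn.

Fix $a,v\in\{-1,1\}^n$, an order $\pi$, and integers $L\ge1$, $\theta\ge0$, and $\eta\ge\theta+n$. Put

$$E=\{k:a_k=v_k\},\qquad b=2L+3.$$

For a nonempty family $\mathcal S$ of subsets of $N$, let $p_{\mathcal S}(u)$ be the largest $r\in N$ for which some $A\in\mathcal S$ satisfies

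$$a_ku_k\le\theta+n-r\qquad(k\in A\cap N_{r-1}).\tag{5}$$

Put $p_\emptyset=0$. If (5) holds at $u$ for some $r\ge2$, then it holds for $r-1$ at every $u'$ with $\|u'-u\|_\infty\le1$. Therefore $p_{\mathcal S}$ has two properties:

**(G1)** Its values on a cell differ by at most $1$.

**(G2)** For each integer $r$, whether its value is at least $r$ depends only on the coordinates in $N_{r-1}$.

A *chain* $\mathcal S$ is a sequence of families $\mathcal S^0\supseteq\dots\supseteq\mathcal S^L$. For a set $C$ and a chain $\mathcal S$, define

$$h_C(u)=\max_{k\in C}v_ku_k,\qquad h_{\mathcal S}(u)=\max_{0\le\ell\le L}\Bigl(\min_{C\in\mathcal S^\ell}h_C(u)-2\ell\Bigr).\tag{6}$$

Thus $h_{\mathcal S}(u)\le t$ means that each $\mathcal S^\ell$ contains a set $C$ with $h_C(u)\le t+2\ell$.

Now let $\mathcal A,\mathcal W,\mathcal C$ be chains with $\mathcal W^0=\mathcal A^0$. Put

$$p=p_{\mathcal A^0},\qquad q=\min_{0\le\ell\le L}\bigl(p_{\mathcal W^\ell}+2\ell\bigr).\tag{7}$$

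Then $q\le p$, and $q$ also satisfies (G1) and (G2). Define two more chains. Let $\mathcal H^\ell=\{A\cap E:A\in\mathcal A^\ell\}$. Let $\mathcal D^\ell$ consist of $\mathcal H^\ell$ and all sets

$$D(W,r,C)=(W\cap E\cap N_{r-1})\cup(C\setminus N_{r+b}),\qquad W\in\mathcal W^\ell,\ \ 0\le r\le n,\ \ C\in\mathcal C^\ell.\tag{8}$$

For $r=0$, no $W$ is chosen, and the set is $C\setminus N_b$. Given sign maps $w$ and $g$, define

$$f_i(u)=\begin{cases}
w_i(u),&\text{if }\pi(i)\le p(u)\text{ and }h_{\mathcal H}(u)\le\theta,\\
w_i(u),&\text{if }\pi(i)\le\min\{p(u),q(u)+2\}\text{ and }h_{\mathcal D}(u)\le\eta,\\
g_i(u),&\text{if }\pi(i)>p(u)\text{ and }p(u)=q(u),\\
v_i,&\text{otherwise.}
\end{cases}\tag{9}$$

**Lemma 4.** *Suppose that $w$ has type $(a,\mathcal A^L,\theta)$ and $g$ has type $(v,\mathcal C^L,\eta)$. Then $f$ has type $(v,\mathcal D^L,\eta+2L+1)$. Furthermore, the following hold for every cell $Q$.*

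*(i) If $Q$ is certified for $w$, then it is certified for $f$, and $f=w$ on $Q$.*

*(ii) If $Q$ is certified for $g$ and $p=q$ on $Q$, then $Q$ is certified for $f$, and on $Q$,*

$$f_i(u)=\begin{cases}w_i(u),&\pi(i)\le p(u),\\ g_i(u),&\pi(i)>p(u).\end{cases}\tag{10}$$

*Proof.* Fix $Q$. If $A\in\mathcal A^L$ certifies $Q$ for $w$, then $p=n$ and $h_{\mathcal H}\le\theta$ on $Q$. Hence $f=w$ on $Q$, the set $A\cap E$ certifies $Q$ for $f$, and every assertion holds on this cell. We may therefore assume that $Q$ is not certified for $w$, so that $w\equiv a$ on $Q$.

Let $r$ be the minimum of $p_{\mathcal W^L}$ on $Q$. If $r\ge1$, choose $W\in\mathcal W^L$ that satisfies (5) for this $r$ at some vertex. Throughout $Q$ we then have

$$p\ge r,\qquad q+2\le r+b,\qquad v_ku_k\le\eta\quad(k\in W\cap E\cap N_{r-1}).\tag{11}$$

Put $Z=E\cup(N\setminus N_{r+b})$. We record four facts.

(a) If $p=q$ at one vertex, then $p\le q+2$ on $Q$. This follows from (G1).

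(b) If $Q$ is certified for $g$, or if $h_{\mathcal H}\le\theta$ at one vertex, then $h_{\mathcal D}\le\eta$ on $Q$. In the first case, use (8) with parameter $0$. In the second, $h_{\mathcal D}\le h_{\mathcal H}\le\theta+1$ on $Q$.

(c) Let $u\in Q$ and $t\ge\eta$. If some $D\in\mathcal D^\ell$ has $h_D(u)\le t$, then some such $D$ lies in $Z$. Indeed, only a set $D(W',r',C)$ with $r'<r$ can fail to lie in $Z$, and by (11) it may be replaced by $D(W,r,C)$. In particular, on $Q$ the condition $h_{\mathcal D}\le\eta$ depends only on the coordinates in $Z$.

(d) If $h_{\mathcal H}>\theta$ and $g\equiv v$ on $Q$, then $f_k\equiv v_k$ on $Q$ for all $k\in Z$. This follows from (9) and (11).

We prove acyclicity on $Q$ in three cases.

*Case 1* ($h_{\mathcal D}\le\eta$ on $Q$, and $p=q$ at some vertex). Let $s$ be the minimum of $p$ on $Q$. By (a), $f_i(u)=a_i$ whenever $\pi(i)\le p(u)$, so no arc enters $N_s$. By (G1), (G2), and $q\le p$, the values of $p$ and $q$ on $Q$ depend only on the coordinates in $N_s$. Each $f_i(u)$ is thus a function of these coordinates and of $g_i(u)$. Every arc starting outside $N_s$ is therefore an arc of $g$, and there is no cycle.

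*Case 2* ($h_{\mathcal D}\le\eta$ on $Q$, and $p\ne q$ at every vertex). Here $f_i\in\{a_i,v_i\}$, so no arc enters $E$. The function $h_{\mathcal H}$ depends only on the coordinates in $E$. By (G2), an arc $k\to i$ with $k\notin E$ has $\pi(k)<\pi(i)$. There is no cycle.

*Case 3* ($h_{\mathcal D}>\eta$ at some vertex). By (b), $g\equiv v$ and $h_{\mathcal H}>\theta$ on $Q$. By (d), no arc enters $Z$. By (c) and (G2), an arc $k\to i$ with $k\notin Z$ has $\pi(k)<\pi(i)$. Again there is no cycle.

We next show that $Q$ is certified for $f$ or that $f\equiv v$ on $Q$. Consider first the situation in which $h_{\mathcal H}\le\theta$ at some vertex and, in addition, either $g\equiv v$ on $Q$ or $p\ne q$ at every vertex. Then $f_k\equiv v_k$ for $k\in E$. Some $D\in\mathcal H^L$ has $h_D\le\theta+2L+1$ on $Q$, and it certifies $Q$. We exclude this situation from now on.

Suppose that $C\in\mathcal C^L$ certifies $Q$ for $g$. We claim that $D(W,r,C)$ certifies $Q$ for $f$. The bounds on $v_ku_k$ follow from (3) and (11). For $k\in W\cap E\cap N_{r-1}$, we have $\pi(k)\le p$ and $a_k=v_k$, so $f_k\equiv v_k$. For $k\in C\setminus N_{r+b}$, we have $g_k\equiv v_k$ and $\pi(k)>q+2$. Thus $f_k\ne v_k$ is possible only at a vertex with $h_{\mathcal H}\le\theta$ and $p>q+2$. By (a), this is the excluded situation.

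Suppose instead that $Q$ is not certified for $g$. Then $g\equiv v$, and by the exclusion $h_{\mathcal H}>\theta$ on $Q$. If $h_{\mathcal D}\le\eta$ at some vertex, (c) gives $D\in\mathcal D^L$ with $D\subseteq Z$ and $h_D\le\eta+2L+1$ on $Q$. By (d), it certifies $Q$. Otherwise $f\equiv v$ on $Q$.

This proves the claim about the type. It also shows that a cell certified for $g$ is certified for $f$. Under the hypotheses of (ii), formula (10) follows from (b) and (9). $\square$

We now apply Lemma 4 along a random tree. Let $n$ be large, let $K$ be an integer, and put

$$1\le K\le\tfrac1{20}\log_2n,\qquad m=\lfloor n^{1/20}\rfloor,\qquad\Delta=n^{3/4}.\tag{12}$$

All estimates for large $n$ below are uniform in $K$. In particular, we assume $m\ge3$, $m(2K+1)\le n$, and $2K+4\le\Delta$.

Take the complete $m$-ary tree of height $K$, with leaves at height $0$. List its nodes in postorder: the subtrees of the children from left to right, and then the parent. The word *precedes* refers to this list. Each node $\alpha$ receives as its *data* a uniformly random $v^\alpha\in\{-1,1\}^n$ and a uniformly random order $\pi^\alpha$, all independently. The initial segments of $\pi^\alpha$ are written $N^\alpha_r$. For a child $\beta$ of $\alpha$, put $E_\beta=\{k:v^\beta_k=v^\alpha_k\}$.

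The *basic sets* of $\alpha$ are the sets $N_r^\alpha$, their complements, and the sets $E_\beta$ for its children $\beta$. A *test set* of $\alpha$ is an intersection of at most $mK$ basic sets of nodes preceding $\alpha$. The empty intersection is $N$. A set $X$ *passes the test* at an internal node $\alpha$ if

$$\Bigl|\,|X\cap Y\cap E_\beta\cap N_r^\alpha|-\frac r{2n}|X\cap Y|\,\Bigr|\le\Delta\tag{13}$$

for all test sets $Y$ of $\alpha$, all children $\beta$, and all $0\le r\le n$.

A *clause* is a subset of $N$ together with a list of sets, called its *constituents*. The same subset may occur with different lists. In (5)–(9), a clause stands for its underlying subset.

**Construction 5** (a sign map $f^\alpha$ and a family of clauses $\mathcal C(\alpha)$ for each node).

*Step 0.* For a leaf $\lambda$, let $f^\lambda\equiv v^\lambda$. Let $\mathcal C(\lambda)$ consist of the sets $X$ with

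$$\Bigl|\,|X\cap Y\cap N_r^\lambda|-\frac r{2n}|Y|\,\Bigr|\le\Delta\tag{14}$$

for all test sets $Y$ of $\lambda$ and all $0\le r\le n$. The only constituent of $X$ is $X$ itself. Perform Steps 1–3 for the internal nodes in postorder.

*Step 1.* Let $\alpha$ have height $j$ and children $\beta_1,\dots,\beta_m$. Put $L=K-j+1$, and let $\alpha=\alpha_1,\dots,\alpha_L$ be the path to the root. Call a set *$\ell$-typical* if it passes the tests at $\alpha_1,\dots,\alpha_\ell$. Every set is $0$-typical. For $1\le c\le m$ and $0\le\ell\le L$, define

$$\begin{aligned}
\mathcal A_c^\ell&=\{A\in\mathcal C(\beta_c):\text{all constituents of }A\text{ are }\ell\text{-typical}\},\\
\mathcal W_c^\ell&=\{W\in\mathcal C(\beta_c):\text{the set }W\text{ is }\ell\text{-typical}\}.
\end{aligned}\tag{15}$$

*Step 2.* Let $g^{m+1}\equiv v^\alpha$, and let $\mathcal D_{m+1}$ be the chain of empty families. For $c=m,\dots,1$, apply (5)–(9) with

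$$w=f^{\beta_c},\quad g=g^{c+1},\quad a=v^{\beta_c},\quad v=v^\alpha,\quad\pi=\pi^{\beta_c},$$

$$(\mathcal A,\mathcal W,\mathcal C)=(\mathcal A_c,\mathcal W_c,\mathcal D_{c+1}),\quad\theta=2n(j-1),\quad\eta=\theta+n+(m-c)(2L+1).$$

Call the resulting map $g^c$ and the resulting chains $\mathcal H_c$ and $\mathcal D_c$. The clause $A\cap E$ has the constituents of $A$. The clause $D(W,r,C)$ has the constituents of $C$ and, if $r\ge1$, the set $W$ as one more.

*Step 3.* Put $f^\alpha=g^1$ and $\mathcal C(\alpha)=\mathcal D_1^1$.

**Proposition 6.** *For every choice of the data and every node $\alpha$ of height $j\ge1$, the following hold.*

*(i) $\mathcal D_c^\ell$ consists of the clauses of $\mathcal D_c^0$ whose constituents are all $\ell$-typical, and likewise for $\mathcal H_c^\ell$. For $\ell\ge1$, the families with index $\ell$ depend only on the data of $\alpha_\ell$ and the preceding nodes.*

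*(ii) Lemma 4 applies at each stage of Step 2, and $f^\alpha$ has type $(v^\alpha,\mathcal D_1^L,2nj)$.*

*(iii) A clause of $\mathcal C(\alpha)$ has at most $mK$ constituents. It is a disjoint union of pieces $X\cap Y\cap E_\beta$, one for each constituent $X$. Here $\beta$ is a child of $\alpha$, and $Y$ is an intersection of at most $mj$ basic sets of proper descendants of $\alpha$.*

*Proof.* Part (i) follows from (8) and (15), by induction on the height and downward induction on $c$.

For (ii), if $\beta_c$ is internal, then by (i) the family $\mathcal A_c^L$ is exactly the family in the type of $f^{\beta_c}$. A constant map has the required type for any family, which covers the leaves and $g^{m+1}$. The final threshold is $2n(j-1)+n+m(2L+1)\le2nj$.

For (iii), a clause starts as $A\cap E_{\beta_c}$ with $A\in\mathcal C(\beta_c)$ and then undergoes at most $m-1$ operations (8). Each operation intersects the existing pieces with one basic set. It adds at most one new piece, which is disjoint from them. One level therefore adds at most $m-1$ constituents and at most $m$ basic sets to each $Y$. $\square$

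*Remark 7.* The map $f^\alpha$ depends on the data of the ancestors of $\alpha$ through their tests. The offsets $2\ell$ in (6) and (7) will make this dependence invisible, with high probability, on all $2^n$ vertices of a queried cell at once.

## 4. The Lower Bound

We show first that the certificates at the root are large, and then that every cell an algorithm can reach is certified. Write $f^*$, $v^*$, and $\mathcal C^*$ for the map, direction, and clause family of the root. Since $L=1$ there, $f^*$ has type $(v^*,\mathcal C^*,2nK)$.

Let $\mathcal G$ be the event that

$$\Bigl|\,|Y\cap N_r^\alpha|-\frac rn|Y|\,\Bigr|\le\Delta\tag{16}$$

for every node $\alpha$, every test set $Y$ of $\alpha$, and every $0\le r\le n$.

**Lemma 8.** *Let $n$ be large, and condition on the data of all nodes preceding $\alpha$.*

*(i) If $\alpha$ is internal, a fixed set fails the test at $\alpha$ with probability at most $\exp(-\sqrt n/3)$.*

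*(ii) If $\alpha$ is a leaf, a uniformly random subset of $N$ that is independent of $\pi^\alpha$ lies outside $\mathcal C(\alpha)$ with probability at most $\exp(-\sqrt n/3)$.*

*Moreover, $\Pr(\mathcal G)\ge1/2$.*

*Proof.* By Hoeffding's inequalities [18], a binomial or hypergeometric variable with at most $n$ trials deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/n)$.

The set $E_\beta$ is a uniformly random subset of $N$, independent of $\pi^\alpha$. Apply the inequality with $t=\Delta/2$, first to the intersection with $E_\beta$ and then to the intersection with $N_r^\alpha$. A single instance of (13) fails with probability at most $4\exp(-\sqrt n/2)$. The same bound holds for (14) and (16).

There are $\exp(O(\log^2n))$ nodes and basic sets, and hence $\exp(O(n^{1/20}\log^3n))$ test sets. A union bound gives all three claims. $\square$

**Lemma 9.** *For large $n$, on the event $\mathcal G$, every clause of $\mathcal C^*$ has at least $n/4^{K+1}$ elements.*

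*Proof.* Put $\rho_j=4^{-j}/2$ and $\Gamma=4m^2K\Delta$. We prove the following by induction on the height $j$ of a node $\alpha$. If $S$ is an intersection of at most $m(K-j)$ basic sets of nodes that precede the whole subtree of $\alpha$, then

$$|C\cap S|\ge\rho_j|S|-\Gamma\qquad(C\in\mathcal C(\alpha)).\tag{17}$$

For $j=0$, this follows from (14) with $r=n$.

Let $j\ge1$. We show by downward induction on $c$ that

$$|D\cap S|\ge\rho_j|S|-\frac\Gamma2-(m-c+1)\frac{\Gamma}{2m}\qquad(D\in\mathcal D_c^1)\tag{18}$$

whenever $S$ is an intersection of at most $m(K-j)+c-1$ basic sets of nodes that precede the whole subtree of $\beta_c$. The case $c=1$ is (17). By Proposition 6(iii), every intersection used as a test set below involves at most $mK$ basic sets.

If $\rho_j|S|\le\Gamma/2$, then (18) is trivial. Otherwise, (17) for $\beta_c$ gives

$$|A\cap S|\ge4\rho_j|S|-\Gamma\ge2\rho_j|S|\qquad(A\in\mathcal C(\beta_c)).\tag{19}$$

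Write $E=E_{\beta_c}$ and $N_r=N_r^{\beta_c}$. We also have

$$|A\cap S\cap N_r|\ge\frac rn|A\cap S|-2mK\Delta\qquad(A\in\mathcal C(\beta_c),\ 0\le r\le n).\tag{20}$$

Indeed, if $\beta_c$ is internal, the constituents of $A$ pass the test at $\beta_c$. Apply (13) to each piece of $A$, once with $r$ and once with $n$, and add. If $\beta_c$ is a leaf, use (14) in the same way.

*Case 1* ($D=A\cap E$ with $A\in\mathcal A_c^1$). The constituents of $A$ pass the test at $\alpha$. Apply (13) with $r=n$ to each piece of $A$, regarding a leaf clause as a single piece. With (19), this gives

$$|D\cap S|\ge\tfrac12|A\cap S|-mK\Delta\ge\rho_j|S|-mK\Delta,$$

which implies (18).

*Case 2* ($D=D(W,r,C)$ with $C\in\mathcal D_{c+1}^1$). This case occurs only for $c<m$. If $r\ge1$, then $W$ passes the test at $\alpha$. By (13), (20), and (19),

$$|W\cap E\cap N_{r-1}\cap S|\ge\tfrac12|W\cap S\cap N_{r-1}|-\Delta\ge\frac{r-1}n\rho_j|S|-(mK+1)\Delta.\tag{21}$$

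For $r=0$, the first part of $D$ is empty and the final bound in (21) is negative, so that bound still holds.

Put $S'=S\setminus N_{r+b}$. By (16) and $b+1\le\Delta$,

$$|S'|\ge\Bigl(1-\frac{r-1}n\Bigr)|S|-2\Delta.$$

Apply (18) for $c+1$ to $C$ and $S'$, and add (21). The two parts of $D$ are disjoint. The additional loss is at most $(mK+3)\Delta\le\Gamma/(2m)$, which proves (18).

At the root, take $S=N$. By (12), for large $n$,

$$\Gamma\le4Kn^{17/20}\le\tfrac14n^{9/10}\le n/4^{K+1}.$$

Hence (17) gives $|C|\ge n/4^{K+1}$. $\square$

The next lemma says that a query can be answered by revealing just one more leaf.

**Lemma 10.** *Let $n$ be large. For each leaf $\lambda$ and cell $Q$, there is a map $\tilde f_{\lambda,Q}:Q\to\{-1,1\}^n$, determined by the data of $\lambda$ and the preceding nodes, with the following property. Conditionally on any data of the nodes preceding $\lambda$, with probability at least $1-\exp(-\sqrt n/4)$, we have $f^*=\tilde f_{\lambda,Q}$ on $Q$ and $Q$ is certified for $f^*$.*

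*Proof.* Fix a vertex $\bar u$ of $Q$. We begin with an observation about (6) and (7).

Suppose that a clause minimizing $h_C(\bar u)$ over $\mathcal S^{\ell_0}$ belongs to $\mathcal S^L$. Then, for $u\in Q$ and $\ell>\ell_0$,

$$\min_{C\in\mathcal S^\ell}h_C(u)\le\min_{C\in\mathcal S^{\ell_0}}h_C(\bar u)+1\le\min_{C\in\mathcal S^{\ell_0}}h_C(u)+2.$$

So the terms with $\ell>\ell_0$ can be deleted from (6) without changing $h_{\mathcal S}$ on $Q$. Similarly, suppose that a clause attaining $p_{\mathcal W^{\ell_0}}(\bar u)$ belongs to $\mathcal W^L$. By (G1), $p_{\mathcal W^\ell}\ge p_{\mathcal W^{\ell_0}}-2$ on $Q$, so the terms with $\ell>\ell_0$ can be deleted from (7). If the family with index $\ell_0$ is empty, these deletions are valid without any hypothesis.

Let $\lambda=\lambda_0,\lambda_1,\dots,\lambda_K$ be the path to the root. The nodes preceding $\lambda$ are those in the subtrees of the left siblings of $\lambda_0,\dots,\lambda_{K-1}$. For each such sibling $\beta$, select clauses as in the observation, breaking ties by a fixed rule:

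1. At each internal node $\alpha$ in the subtree of $\beta$, select one for each function $q$, $h_{\mathcal H}$, and $h_{\mathcal D}$ used in Step 2. Take $\ell_0$ to be the index with $\alpha_{\ell_0}=\beta$.
2. At the parent of $\beta$, select one for the function $q$ of the stage in which $w=f^\beta$. Take $\ell_0=0$.

By Proposition 6(i), these clauses depend only on $Q$ and the nodes preceding $\lambda$. Each belongs to the last family of its chain provided that it and its constituents pass the tests at $\lambda_1,\dots,\lambda_K$.

Choose $\sigma\in\{-1,1\}^n$, depending only on $Q$, with $\sigma_ku_k\le0$ for all $u\in Q$ and all $k$. Put $X=\{k:v_k^\lambda=\sigma_k\}$. This is a uniformly random subset of $N$.

Let $\mathcal E$ be the event that $X\in\mathcal C(\lambda)$ and that $X$, the selected clauses, and their constituents all pass the tests at $\lambda_1,\dots,\lambda_K$. There are $\exp(O(\log^2n))$ such sets, and each is determined by nodes preceding $\lambda_1$. By Lemma 8, $\mathcal E$ has conditional probability at least $1-\exp(-\sqrt n/4)$.

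Assume $\mathcal E$. By the first selection, for every left sibling $\beta$, the restriction of $f^\beta$ to $Q$ can be computed with the truncated forms of (6) and (7). These use only nodes preceding $\lambda$.

The clause $X$ certifies $Q$ for $f^\lambda$. Suppose that $Q$ is certified for $f^{\lambda_{j-1}}$, and let $\lambda_{j-1}$ be child number $c_0$ of $\lambda_j$. By Lemma 4(i), $g^{c_0}=f^{\lambda_{j-1}}$ on $Q$, and $Q$ is certified for $g^{c_0}$. For $c<c_0$, the second selection gives $p=q$ on $Q$. By Lemma 4(ii), $Q$ is certified for $g^{c_0-1},\dots,g^1=f^{\lambda_j}$ in turn, and each of these maps is given on $Q$ by (10).

Thus $Q$ is certified for $f^*$. On $Q$, the map $f^*$ arises from the constant $v^\lambda$ by repeated use of (10), with the truncated maps of the left siblings and their functions $p$. Define $\tilde f_{\lambda,Q}$ by this formula, whether or not $\mathcal E$ occurs. It involves only $\lambda$ and the preceding nodes. $\square$

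An *algorithm* works in rounds. In each round it chooses a set of points, using earlier answers and its own random choices, and receives the value and all derivatives of $F$ at these points. It knows the family from which $F$ is drawn, and its other computations are unrestricted. We require it to evaluate the point that it returns, which costs at most one more round.

**Theorem 11.** *There is $n_0$ such that, for all $n\ge n_0$ and all integers $1\le K\le(\log_2n)/20$, there is a finite family $\mathfrak F_{n,K}$ of $P$-functions on $\mathbb R^n$ with the following properties.*

*(i) Every member satisfies Proposition 3(i)–(iii) with $M=4nK$.*

*(ii) Consider any randomized algorithm with at most $\lfloor n^{1/20}\rfloor^K$ rounds and at most $2^{n^{1/3}}$ points per round. For some $F\in\mathfrak F_{n,K}$, with probability at least $1-2^{-n^{1/3}}$, every evaluated point $x$ has at least $n/4^{K+1}$ indices $k$ with $|F_k(x)|\ge1/2$. In particular,*

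$$\|\min\{x,F(x)\}\|\ge2^{-K-2}\sqrt n.\tag{22}$$

*Proof.* Let $\mathfrak F_{n,K}$ consist of the maps (4) obtained from $f^*$, with $M=4nK$, for all data in $\mathcal G$. Part (i) follows from Proposition 6, Lemma 9, and Proposition 3.

For (ii), fix the random choices of the algorithm, and draw the data of the tree without conditioning. Number the leaves $\lambda^1,\dots,\lambda^{m^K}$ from left to right. Consider a simulated run in which a point $x$ of round $t$ is answered by (4), with $f$ replaced by $\tilde f_{\lambda^t,Q(x)}$. If the answers ever leave the range on which the algorithm is defined, we stop the run.

In the simulated run, the points of round $t$ depend only on nodes preceding $\lambda^t$. Lemma 10 therefore applies to each of them. Except with probability

$$m^K\,2^{n^{1/3}}\exp(-\sqrt n/4),\tag{23}$$

all simulated answers are correct and all queried cells are certified for $f^*$. The true run then coincides with the simulated one. If $\mathcal G$ also holds, Lemma 9 and Proposition 3(iv) give the stated property at every evaluated point.

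Conditioning on $\mathcal G$ at most doubles (23), and the result is below $2^{-n^{1/3}}$ for large $n$. This bound holds for each fixing of the algorithm's random choices, so it holds on average over them. Hence it holds for at least one member of $\mathfrak F_{n,K}$. $\square$

## 5. Consequences for Smoothing and Regularization Methods

We first restate Theorem 11 in terms of accuracy.

**Corollary 12.** *Consider algorithms that use at most $2^{n^{1/3}}$ points per round and succeed with probability at least $1/2$ on every instance of the class in question. For large $n$, the following hold.*

*(i) With $K=\lfloor(\log_2n)/20\rfloor$, reaching $\|\min\{x,F(x)\}\|_\infty<1/2$ on $\mathfrak F_{n,K}$ takes more than $n^{(\log_2n)/500}$ rounds.*

*(ii) Let $n^{-1/20}\le\varepsilon\le1/16$ and $K=\lfloor\log_2(1/\varepsilon)\rfloor-3$. Reducing the natural residual to $\varepsilon$ times its value at $2e$ takes $n^{\Omega(\log(1/\varepsilon))}$ rounds on $\mathfrak F_{n,K}$.*

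*(iii) Fix $d\ge1$. Consider the smooth $P$-functions whose derivatives of orders $1,\dots,d$ have operator norm at most $1$ everywhere and for which (1) has a solution in $[1,3]^n$. On this class, no algorithm reaches natural residual $\varepsilon$ with a number of evaluations polynomial in $n$ and $1/\varepsilon$.*

*Proof.* In (i), $\log_2(m^K)=(1+o(1))(\log_2n)^2/400$. In (ii), the residual at $2e$ is $\sqrt n$, and $2^{-K-2}>\varepsilon$.

For (iii), replace each $F$ in (i) by $\omega F$ with $\omega=n^{-c}$. By Proposition 3(i), a constant $c$ depending only on $d$ places these maps in the stated class. If $F_k(x)\le-1/2$, then $\min\{x_k,\omega F_k(x)\}\le-\omega/2$. If $F_k(x)\ge1/2$, then $x_k\ge3/2$, and this minimum is at least $\omega/2$. So the bound in (i) applies with $\varepsilon=\omega/4$. $\square$

The method of [1] is applied to $H(\mu,x)=(\mu,\Phi_\mu(x))$ with $\mu>0$, where

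$$\Phi_\mu(x)_i=\tfrac12\bigl(x_i+F_i(x)-\phi_\mu(x_i-F_i(x))\bigr),\qquad\phi_\mu(t)=\frac{2t}\pi\arctan\frac t\mu-\frac\mu\pi\ln\Bigl(1+\frac{t^2}{\mu^2}\Bigr).$$

**Corollary 13.** *Let $n$ be large. Fix any starting point, parameters, and sequence of inexact parameters in Algorithm 8 of [1]. For some map $F$ in Corollary 12(i), the algorithm makes more than $n^{(\log_2n)/500}$ evaluations of $F$ by the time it reaches $\|H\|\le1/10$.*

*Proof.* Suppose that $\|H(\mu,x)\|\le1/10$, so that $\mu\le1/10$. For $t=x_i-F_i(x)\in[1,3]$,

$$0\le t-\phi_\mu(t)\le\frac{2\mu}\pi+\frac\mu\pi\ln\Bigl(1+\frac9{\mu^2}\Bigr)<0.3.$$

Since $\Phi_\mu(x)_i-F_i(x)=(t-\phi_\mu(t))/2$, we get $\|F(x)\|_\infty<1/4$. Now apply Corollary 12(i). $\square$

*Remark 14.* The difficulty does not come from the linear algebra. On these instances, the Jacobian of $\Phi_\mu$ is unit triangular after a permutation, so each Newton equation can be solved exactly by substitution. Nor does it come from the line search. Up to $2^{n^{1/3}}$ trial steps can be evaluated in one round, so the bound also applies to the number of iterations as long as no line search is longer than that.

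*Remark 15.* Regularization methods such as [4] replace a $P_0$-function $F_0$ by $x\mapsto F_0(x)+\delta x$ and solve the resulting problems as $\delta\to0$. By Proposition 3(ii), every map in Theorem 11 has this form with $\delta=1$. A single regularized subproblem can therefore need superpolynomially many evaluations, even when both the regularization parameter and the tolerance are constants.

## 6. Final Remarks

We have shown that the $P_0$ property, together with a unique regular solution and polynomial bounds on the derivatives, does not allow a polynomial evaluation bound at constant accuracy. Any such bound for a smoothing Newton method must use further information, such as monotonicity, a condition number, or an explicit formula for $F$.

The result is asymptotic and concerns the worst case, and we have not optimized $n_0$ or the exponents. It is proved in the evaluation model, so it says nothing about linear problems, whose data are revealed by one evaluation. The bound is quasipolynomial. Each level of our construction loses a constant factor in the size of the certificates, which limits it to logarithmically many levels. We do not know whether $\exp(n^c)$ evaluations are necessary at constant accuracy for some $c>0$.

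## References

[1] Z. Wan, H. Li, and S. Huang, "A smoothing inexact Newton method for nonlinear complementarity problems," *Abstract and Applied Analysis*, vol. 2015, 2015.

[2] L. Qi, D. Sun, and G. Zhou, "A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities," *Mathematical Programming*, vol. 87, pp. 1–35, 2000.

[3] S.-P. Rui and C.-X. Xu, "A smoothing inexact Newton method for nonlinear complementarity problems," *Journal of Computational and Applied Mathematics*, vol. 233, pp. 2332–2338, 2010.

[4] F. Facchinei and C. Kanzow, "Beyond monotonicity in regularization methods for nonlinear complementarity problems," *SIAM Journal on Control and Optimization*, vol. 37, pp. 1150–1161, 1999.

[5] R. D. C. Monteiro and B. F. Svaiter, "On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean," *SIAM Journal on Optimization*, vol. 20, pp. 2755–2787, 2010.

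[6] J. Burke and S. Xu, "Complexity of a noninterior path-following method for the linear complementarity problem," *Journal of Optimization Theory and Applications*, vol. 112, pp. 53–76, 2002.

[7] Y.-H. Dai, R. Diao, X.-W. Liu, and R.-J. Zhang, "Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming," arXiv:2604.04376, 2026.

[8] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, vol. 538 of *Lecture Notes in Computer Science*, Springer, 1991.

[9] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *Journal of Complexity*, vol. 5, pp. 379–416, 1989.

[10] A. Stickney and L. Watson, "Digraph models of Bard-type algorithms for the linear complementarity problem," *Mathematics of Operations Research*, vol. 3, pp. 322–333, 1978.

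[11] I. Schurr and T. Szabó, "Finding the sink takes some time: an almost quadratic lower bound for finding the sink of unique sink oriented cubes," *Discrete & Computational Geometry*, vol. 31, pp. 627–642, 2004.

[12] "Finding the sink takes more time: an almost cubic lower bound for finding the sink of a USO," arXiv:2612.31706, 2026.

[13] "Finding the sink of an acyclic unique sink orientation takes superpolynomial time," arXiv:2612.37748, 2026.

[14] M.-H. Shih and J.-L. Dong, "A combinatorial analogue of the Jacobian problem in automata networks," *Advances in Applied Mathematics*, vol. 34, pp. 30–46, 2005.

[15] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *Journal of Complexity*, vol. 10, pp. 451–463, 1994.

[16] D. Gale and H. Nikaidô, "The Jacobian matrix and global univalence of mappings," *Mathematische Annalen*, vol. 159, pp. 81–93, 1965.

[17] J. Moré and W. Rheinboldt, "On P- and S-functions and related classes of n-dimensional nonlinear mappings," *Linear Algebra and Its Applications*, vol. 6, pp. 45–68, 1973.

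[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.
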